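# The Optimal Square-Root Margin for Age-of-Information Outage in Periodic Multi-Source Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to second order, the shortest sampling period at which any causal scheduler can meet heterogeneous age-of-information (AoI) guarantees. There are $n$ sources with single packet queues, sampled together with period $T$. Transmissions are non-preemptive, and their times are i.i.d. with mean $\mu$, variance $\sigma^2>0$ and a finite exponential moment. The sources form a fixed number of groups, each of size proportional to $n$. Group $g$ has $n_g$ sources and age threshold $(d_g+1)T$, where $d_g$ is a positive integer. For a per-period outage probability $\varepsilon$ with $e^{-o(n)}\le\varepsilon\ll n^{-1/2}$, the shortest period is

$$\mu M+(\beta+o(1))\,\sigma\sqrt{2M\log\frac1{\varepsilon\sqrt n}},\qquad M=\sum_g\frac{n_g}{d_g}.$$

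The constant $\beta$ depends only on the set of integers $d_g$. With $d=\max_g d_g$, it lies between $2(\sqrt2-1)/\sqrt d$ and $1/\sqrt d$. It equals $1/\sqrt d$ exactly when every $d_g$ divides $d$. For two thresholds, it is an explicit nested radical generated by the Euclidean algorithm. The law also gives the leading term of the optimal outage decay rate near full load.

## I. Introduction

Age of information (AoI) measures how old a receiver's newest information is [1], [2]. Many monitoring and control applications need it to stay below a threshold except with a small outage probability. When many sources share a channel, the designer needs to know how much channel time such a guarantee costs and which scheduler pays the least.

Lin, Huang and Hsu [3] studied outage for many sources sampled periodically in bulk. For round robin, they derived the decay rate under first-come-first-serve (FCFS) queueing and an outage bound for the single packet queue. Later work treats heterogeneous sources under generalized round robin [4] and under randomized scheduling [5]. These analyses concern particular policies, so they do not show what the best policy can achieve. Feasibility of hard and soft age thresholds has been studied for slotted systems with saturated sources [6], [7]. There, as in windows scheduling [8], the basic load is the sum of the reciprocal thresholds.

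In this work, we optimize over all causal policies in the bulk-arrival model of [3]. We take thresholds that are integer multiples of the sampling period, and we count outage per period. Meeting the thresholds takes $M$ transmissions per period on average. We find the exact asymptotic margin that must be added to their mean duration $\mu M$. Three conclusions follow.

1. The margin obeys a square-root law. Its constant $\beta$ depends neither on the group proportions nor on the transmission time distribution.
2. Letting the most tolerant group absorb all fluctuations needs at most $1.21$ times the optimal margin. It is optimal exactly when every $d_g$ divides the largest one. Evenly interleaving the groups can lose an arbitrarily large factor.
3. For two thresholds, $\beta$ is computed exactly by the Euclidean algorithm. For example, $d_1=2$ and $d_2=3$ give $\beta=\sqrt{6+2\sqrt6}/6\approx0.550$. This is less than the value $1/\sqrt3\approx0.577$ for the more tolerant group alone.

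To the best of our knowledge, this is the first matching converse and achievability for AoI outage at this scale.

Several ideas come from other areas. The form of the law parallels channel dispersion [9] and square-root staffing [10]. Optimizing tail exponents over schedulers appears in [11], and reducing moderate-deviation queue control to a game appears in [12]. Our extremal objects are Christoffel words, whose Euclidean factorization is classical [13]. Such balanced sequences are known to be extremal in other queueing problems [14]. The tree functional that they maximize here, and the exchange argument that proves it, appear to be new.

Section II gives the model. Section III proves the law for any number of groups, and Section IV evaluates the constant for two thresholds. Section V compares policies and queueing disciplines, and Section VI concludes.

### A. Notation

We write $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The Euclidean norm is $\|\cdot\|$, and logarithms are natural.

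## II. System Model and Problem Formulation

### A. Network Model

A base station (BS) serves $n$ sources in $G$ groups. Group $g$ has $n_g$ sources, with $G$ fixed and $n_g/n\to\alpha_g>0$. *Frame* $k$ is the interval $[(k-1)T,kT)$. Every source is sampled at the start of every frame. The BS keeps a single packet queue for each source, so a new packet replaces a waiting one.

The BS sends one packet at a time and cannot interrupt a transmission. Transmission times are i.i.d. copies of a variable $V\ge0$ with mean $\mu$ and variance $\sigma^2>0$. We assume that $\Lambda(\theta)=\log\mathbb E e^{\theta V}$ is finite for some $\theta>0$.

A *policy* decides when to transmit and which source to serve. It may randomize, idle and use the entire past. It does not know a transmission time in advance.

### B. Age of Information and Problem Formulation

The age $\Delta_i(t)$ is the time since the newest delivered packet of source $i$ was sampled. Group $g$ has threshold $(d_g+1)T$, where the positive integer $d_g$ is its *window*. Put

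$$\mathcal D=\{d_1,\dots,d_G\},\qquad d=\max\mathcal D,\qquad L=\operatorname{lcm}\mathcal D,\qquad M=\sum_g n_g/d_g .$$

**Definition 1 (Outage probability).** Source $i$ of group $g$ is *in outage in frame $k$* if $\Delta_i(kT^-)\ge(d_g+1)T$. Equivalently, none of its packets sampled in frames $k-d_g+1,\dots,k$ is delivered before time $kT$. Let

$$P_{out}=\max_i\ \limsup_{k\to\infty}\ \Pr(i\text{ is in outage in frame }k).$$

Outage is counted per update in [3]. That count is unsuitable for optimizing over all policies, because abandoning a source for an arbitrarily long time costs only one bad peak.

Our guarantee also controls the peaks. Distinct peaks of height at least $(d_g+1)T$ cause outages in distinct frames. Hence $P_{out}\le\varepsilon$ bounds the long-run ratio of expected bad peaks to expected updates by $d_g\varepsilon/(1-\varepsilon)$.

**Definition 2 (Shortest period).** $T^*(n,\varepsilon)$ is the infimum of the periods $T$ for which some policy has $P_{out}\le\varepsilon$.

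We study the regime

$$n\to\infty,\qquad \lambda:=\log\frac1{\varepsilon\sqrt n}\to\infty,\qquad \lambda/n\to0, \tag{1}$$

where $n$ may run along any subsequence. It includes $\varepsilon=n^{-a}$ for $a>1/2$ and $\varepsilon=e^{-n^a}$ for $0<a<1$.

**Definition 3 (Optimal decay rate).** For $T=nb$, let $\gamma^*(b)$ be the supremum of $\liminf_n-\frac1n\log P_{out}$ over all sequences of policies.

## III. Arbitrary Number of Thresholds

We first describe a deterministic allocation problem that defines $\beta$. We then show that it governs the stochastic system.

### A. Age analysis under single packet queue

Suppose each group is served in cyclic order. Group $g$ then avoids outage if it completes $n_g$ turns in every $d_g$ consecutive frames. Measure numbers of transmissions in units of

$$\omega=\frac{\sigma}{\mu}\sqrt{2M\lambda}.$$

Under (1), $\sqrt n\ll\omega\ll n$.

Let $T=\mu(M+\delta\omega)$. Let $\xi_k$ be the capacity lost to slow transmissions in frame $k$. Let $a_g(k)$ be the service given to group $g$ in excess of $n_g/d_g$. A loss pattern $\xi$ has probability roughly $e^{-\lambda\|\xi\|^2}$, which motivates the following definition.

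**Definition 4 (Margin constant).** A *scenario* of length $K$ is a vector $\xi\in[0,\infty)^K$ with $\|\xi\|\le1$. A *rule* assigns real numbers $a_g(k)$ that depend only on $\xi_1,\dots,\xi_k$. It is *$\delta$-feasible* if, in every scenario,

$$\sum_g a_g(k)\le\delta-\xi_k\quad(1\le k\le K), \tag{2}$$

$$W_g(k):=\sum_{j=k-d_g+1}^k a_g(j)\ge0\quad(d_g\le k\le K,\ g\in[G]). \tag{3}$$

For $K\ge3L$, let $\beta_K$ be the infimum of the feasible $\delta$. Set $\beta=\beta(\mathcal D)=\sup_K\beta_K$.

We record three elementary facts.

- *Range.* Summing (2) and (3) over $L$ frames with $\xi=0$ gives $\beta_K\ge0$. Giving $\delta-\xi_k$ to a group with window $d$, and zero to the others, gives $\beta_K\le1/\sqrt d$ by Cauchy–Schwarz. Restricting a rule to fewer frames shows that $\beta_K$ is nondecreasing.
- *Divisibility.* Adding a group cannot increase $\beta$, since the group can be given zero. If $d_g$ divides $d_h$ and $g\ne h$, deleting group $g$ leaves $\beta$ unchanged, since $a_g$ can be added to $a_h$.
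- *Discretization.* Allowing only scenarios with entries in $\tau\mathbb Z$ gives a finite linear program, with value $\beta_{K,\tau}$. Rounding scenarios down gives

$$\beta_{K,\tau}\le\beta_K\le\beta_{K,\tau}+\tau. \tag{4}$$

The next lemma turns a finite-horizon rule into one that can run forever.

**Lemma 1.** There is a constant $C$, depending only on $\mathcal D$, with the following property. If $K\ge3L$ and $\delta>\beta_K+C/K$, there are $J$, $C_0$ and a time-invariant rule $a_g(k)=\varphi_g(\xi_{k-J+1},\dots,\xi_k)$ such that, for every nonnegative sequence $(\xi_k)_{k\in\mathbb Z}$:

1. $\sum_g a_g(k)=\delta-\xi_k$;
2. $|a_g(k)|\le C_0+\xi_k$;
3. $W_g(k)\ge0$ whenever $\sum_{j=k-J-L+1}^k\xi_j^2\le1$.

In particular, $\beta_{K,\tau}\le\beta\le\beta_{K,\tau}+\tau+C/K$. Thus $\beta$ can be computed to any accuracy by linear programming.

*Proof:* We average shifted copies of a finite-horizon rule and remove the boundary error with a polynomial Bézout identity. See Appendix A. ∎

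### B. Outage analysis under single packet queue

We begin with the upper bound.

**Theorem 1.** Assume (1) and fix $\eta>0$. For all large $n$ and every $T\ge\mu M+(\beta+\eta)\sigma\sqrt{2M\lambda}$, some policy has $P_{out}\le\varepsilon$.

*Proof:* The BS sends most of a frame's packets, measures how long they took, and divides the remaining time according to Lemma 1. See Appendix B. ∎

The lower bound matches it.

**Theorem 2.** Assume (1) and fix $\eta>0$. For all large $n$ and every $T\le\mu M+(\beta-\eta)\sigma\sqrt{2M\lambda}$, every policy has $P_{out}>\varepsilon$.

*Proof:* We run the policy on a tree of tilted channels and extract a feasible rule from one realization. See Appendix C. ∎

**Corollary 1.** Under (1),

$$T^*(n,\varepsilon)=\mu M+(\beta(\mathcal D)+o(1))\,\sigma\sqrt{2M\log\frac1{\varepsilon\sqrt n}} .$$

The factor $\sqrt n$ appears because a good policy confines the damage of an overloaded window to about $\sqrt n$ sources. The law also determines the decay rate near full load.

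**Corollary 2.** Let $\bar m=\sum_g\alpha_g/d_g$. As $b\downarrow\mu\bar m$,

$$\gamma^*(b)=(1+o(1))\,\frac{(b-\mu\bar m)^2}{2\sigma^2\bar m\,\beta^2}.$$

*Proof:* Fix $\eta>0$. There is $\kappa>0$ such that the conclusions of both theorems hold whenever $1/\kappa\le\lambda\le\kappa n$. Otherwise, counterexamples with $\kappa\to0$ would form a sequence satisfying (1).

Take $\varepsilon=e^{-n\gamma}$ with $0<\gamma<\kappa$. Then $\gamma^*(b)\ge\gamma$ if $b-\mu\bar m>(\beta+\eta)\sigma\sqrt{2\bar m\gamma}$. Likewise, $\gamma^*(b)\le\gamma$ if $b-\mu\bar m<(\beta-\eta)\sigma\sqrt{2\bar m\gamma}$. Since $\beta>0$ by Theorem 3 below, letting $b\downarrow\mu\bar m$ and then $\eta\downarrow0$ proves the claim. ∎

The largest window determines $\beta$ up to a small universal factor.

**Theorem 3.** For every $\mathcal D$,

$$\frac{2(\sqrt2-1)}{\sqrt d}\le\beta(\mathcal D)\le\frac1{\sqrt d}.$$

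*Proof:* The upper bound was shown after Definition 4. For the lower bound, take $\delta>\beta$ and a rule from Lemma 1. Its values $r_g=\varphi_g(0,\dots,0)$ are nonnegative and sum to $\delta$.

For an integer $t\ge1$, let $\xi_k=t^{-1/2}$ on $[t]$ and $\xi_k=0$ elsewhere. Add the $\lceil t/d_g\rceil$ consecutive disjoint windows of group $g$, the last of which ends at $t$. This gives

$$\sum_{k=1}^t a_g(k)\ge-\big(d_g\lceil t/d_g\rceil-t\big)\,r_g .$$

Summing over $g$ yields

$$\sqrt t\le\sum_g r_g\,d_g\lceil t/d_g\rceil. \tag{5}$$

Applying (5) to $\lceil t\rceil$ extends it to all real $t>0$.

Each $d_g$ has a multiple $c\in(d/2,d]$, and $d_g\lceil t/d_g\rceil\le c\lceil t/c\rceil$. Moreover,

$$\int_{d/2}^d c\lceil t/c\rceil\frac{dt}{t^2}=c\Big(\frac2d-\frac1c\Big)+2c\Big(\frac1c-\frac1d\Big)=1.$$

Integrating (5) against $dt/t^2$ over $(d/2,d]$ therefore gives $2(\sqrt2-1)/\sqrt d\le\delta$. ∎

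## IV. Two Thresholds

We now compute $\beta$ for two windows $p$ and $q$. We express it as an optimization over trees, which we then solve exactly.

### A. Age analysis on trees

A *word* is a nonempty string of letters $\mathsf U$ (rise by $p$) and $\mathsf D$ (fall by $q$). Its height must start at $0$, end at $0$ and never be negative. Its total rise is $r\operatorname{lcm}(p,q)$ for an integer $r=r(w)$, called its *order*.

Fix $x,y\ge0$. A word draws a marked tree that grows upward, starting with a walker at the root.

- At $\mathsf U$, the walker grows a new path of $p$ edges, climbs it, and leaves a mark of value $x$ at the top.
- At $\mathsf D$, it leaves a mark of value $y$ and then descends $q$ edges toward the root.

Every edge is climbed once and descended once. Define

$$\operatorname{val}(v)=(\text{sum of the marks at }v)+\sum_{v'\text{ child of }v}\sqrt{1+\operatorname{val}(v')^2},$$

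and let $\operatorname{val}(w)$ be the value of the root.

Call a nonnegative labeling of the edges *admissible* if the squared labels sum to at most $1$ on every path from the root. When $x=y=0$, $\operatorname{val}(w)$ is the largest total of an admissible labeling. This follows by induction on the tree from the identity

$$\max_{0\le\xi\le\sqrt E}\big(\xi+c\sqrt{E-\xi^2}\big)=\sqrt{(1+c^2)E}.$$

**Lemma 2.** With $x=y=0$,

$$\beta(\{p,q\})=\sup_w\frac{\operatorname{val}(w)}{r(w)\operatorname{lcm}(p,q)}.$$

*Proof:* For two groups, (2) and (3) are difference constraints on the tree of scenarios. Their cycles correspond to words. See Appendix D. ∎

Define $c(p,x;q,y)$ to be symmetric in the two pairs. For $p\le q$, set

$$y'=\sqrt{p+(x+y)^2},\qquad c(p,x;q,y)=\begin{cases}y',&p=q,\\ c(p,x;\,q-p,y'),&p<q.\end{cases} \tag{6}$$

On the lengths $p$ and $q$, this is the subtractive Euclidean algorithm.

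**Lemma 3.** Every word satisfies $\operatorname{val}(w)\le r(w)\,c(p,x;q,y)$. Equality holds for some word of order one.

*Proof:* For $p\le q$, an exchange argument places a $\mathsf U$ immediately before every $\mathsf D$ without reducing the value. Contracting each pair $\mathsf{UD}$ then performs one step of (6). See Appendix E. ∎

### B. Asymptotic scaling with two thresholds

**Theorem 4.** If $p,q\in\mathcal D$ and every element of $\mathcal D$ divides $p$ or $q$, then

$$\beta(\mathcal D)=\frac{c(p,0;q,0)}{\operatorname{lcm}(p,q)}.$$

*Proof:* Delete the other groups by divisibility, and apply Lemmas 2 and 3. ∎

**Corollary 3.** For any $\mathcal D$, $\beta(\mathcal D)=1/\sqrt d$ if and only if every $d_g$ divides $d$.

*Proof:* If every $d_g$ divides $d$, apply Theorem 4 with $p=q=d$.

Otherwise choose $p\in\mathcal D$ that does not divide $d$. Take an optimal word of order one for the windows $p$ and $d$, with an optimal labeling. Each $\mathsf D$ descends labels that total at most $\sqrt d$, with equality only if they all equal $d^{-1/2}$. Hence $\beta(\{p,d\})=1/\sqrt d$ would force every label to equal $d^{-1/2}$, and so the tree would have height at most $d$.

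But the first $\mathsf D$ starts at a multiple of $p$ that is at least $d$, hence larger than $d$. Therefore $\beta(\mathcal D)\le\beta(\{p,d\})<1/\sqrt d$. ∎

**Example.** For $(d_1,d_2)=(2,3)$, recursion (6) reads

$$(2,0;3,0)\to(2,0;1,\sqrt2)\to(1,\sqrt3;1,\sqrt2).$$

Thus $6\beta=\sqrt{1+(\sqrt2+\sqrt3)^2}$.

An optimal rule can be written down. Put $s_k=(1-\sum_{j\le k}\xi_j^2)^{1/2}$ and

$$a_1(k)=\max\{-a_1(k-1),\ \sqrt3\,s_k-3\beta\},\qquad a_2(k)=\beta-\xi_k-a_1(k),$$

omitting the first term of the maximum when $k=1$. The windows of group 1 are nonnegative by construction.

Cauchy–Schwarz gives $\xi_k+cs_k\le\sqrt{1+c^2}\,s_{k-1}$ for all $c\ge0$. In either branch of the maximum, this implies $a_2(k)\ge\sqrt2\,s_k-2\beta$. In the first branch, $W_2(k)\ge\sqrt2\,s_{k-2}-\xi_{k-1}-\xi_k\ge0$. In the second, $W_2(k)\ge\sqrt2(s_{k-2}+s_{k-1})-2s_{k-1}\ge0$.

When there is no loss, this rule over-serves the stricter group by $\sqrt3-3\beta\approx0.081$ units per frame. It draws on that reserve when the channel slows.

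## V. Discussion and Numerical Results

The table evaluates Theorem 4. By Corollary 1, $\beta^{-2}$ acts as the number of frames over which an optimal policy averages the channel's fluctuations.

| Windows | $\beta$ | $1/\sqrt d$ | $\beta^{-2}$ |
|---|---|---|---|
| 2, 3 | 0.5502 | 0.5774 | 3.303 |
| 2, 4 | 0.5000 | 0.5000 | 4.000 |
| 3, 4 | 0.4737 | 0.5000 | 4.456 |
| 2, 5 | 0.4353 | 0.4472 | 5.279 |
| 3, 5 | 0.4271 | 0.4472 | 5.482 |
| 4, 5 | 0.4245 | 0.4472 | 5.550 |

This averaging horizon can exceed every window in the system. By Theorem 3, it never exceeds $1.46\,d$.

The rule that gives $\delta-\xi_k$ to a group with window $d$ has the three properties of Lemma 1 for $\delta\ge1/\sqrt d$. The policy of Appendix B then gives fixed quotas to all other groups. Its margin is asymptotically within a factor $1/(2\sqrt2-2)<1.21$ of the optimum.

Spreading the fluctuations evenly can be much worse. Call a sequence of policies *proportional* if there are shares $\pi_g$, summing to one and possibly depending on $n$, such that group $g$ receives at most $\pi_gj+O(\sqrt n)$ of any $j$ consecutive transmissions. Evenly interleaved weighted round robin is an example.

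**Proposition 1.** Assume (1) and fix $\delta$. If proportional policies achieve $P_{out}\le\varepsilon$ with $T\le\mu M+\delta\sigma\sqrt{2M\lambda}$, then

$$\delta\ge\sum_g\frac{\alpha_g}{\bar m\,d_g}\cdot\frac1{\sqrt{d_g}}.$$

*Proof:* Apply (10) and (11) of Appendix C to the scenario that equals $d_g^{-1/2}$ on $[d_g]$ and zero afterward. For every small $\eta>0$, they give

$$\pi_gd_g\big(M+(\delta-d_g^{-1/2}+3\eta)\omega\big)\ge n_g-O(\sqrt n).$$

Hence

$$\pi_g\ge\frac{n_g}{d_gM}\Big(1-\big(\delta-d_g^{-1/2}+3\eta+o(1)\big)\frac\omega M\Big).$$

Sum over $g$ and let $\eta\downarrow0$. ∎

For windows $1$ and $d$ with equal loads, proportional policies thus need at least $(1+\sqrt d)/2$ times the optimal margin.

Finally, we compare the two queueing disciplines of [3]. Under FCFS, a source that is not in outage in frame $k$ has delivered more than $k-d$ packets. The expected number of deliveries by time $kT$ is at most $kT/\mu+o(k)$. Hence FCFS requires $T\ge(1-\varepsilon)\mu n$ under every policy. It loses at first order as soon as some $d_g>1$.

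## VI. Conclusion

For periodic sources with light-tailed i.i.d. transmission times and thresholds that are multiples of the period, we have found the optimal second-order cost of an AoI outage guarantee in regime (1). Its constant depends only on the windows. It is computable and lies within a factor $1.21$ of $1/\sqrt d$. It is explicit when at most two windows are maximal under divisibility.

We have not found a closed form for three or more maximal windows. Thresholds that are not multiples of the period also remain open.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates et al., "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[3] G.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu, "Outage analysis of age-of-information for multi-source systems," arXiv:2206.04303, 2022.

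[4] K.-Y. Lin, Y.-C. Huang, and Y.-P. Hsu, "Scheduling for periodic multi-source systems with peak-age violation guarantees," *IEEE Trans. Commun.*, vol. 71, no. 12, 2023.

[5] K.-Y. Lin, W.-L. Lu, Y.-P. Hsu, and Y.-C. Huang, "Randomized scheduling for periodic multi-source systems with PAoI violation guarantees," arXiv:2501.17412, 2025.

[6] C. Li et al., "Scheduling with age of information guarantee," *IEEE/ACM Trans. Netw.*, vol. 30, 2022.

[7] C. Li et al., "Scheduling with soft age of information deadlines," *IEEE Internet Things J.*, 2024.

[8] A. Bar-Noy and R. E. Ladner, "Windows scheduling problems for broadcast systems," *SIAM J. Comput.*, vol. 32, no. 4, 2003.

[9] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[10] S. Halfin and W. Whitt, "Heavy-traffic limits for queues with many exponential servers," *Oper. Res.*, vol. 29, no. 3, 1981.

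[11] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, no. 1, 2001.

[12] R. Atar and S. Saha, "Optimality of the generalized $c\mu$ rule in the moderate deviation regime," arXiv:1512.00620.

[13] J. Berstel, A. Lauve, C. Reutenauer, and F. Saliola, *Combinatorics on Words: Christoffel Words and Repetitions in Words*. AMS, 2008.

[14] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, no. 4, 1985.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[16] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein, *Introduction to Algorithms*, 3rd ed. MIT Press, 2009, Sec. 24.4.

## Appendix A: Proof of Lemma 1

Take a $\delta_0$-feasible rule of horizon $K$, with $\beta_K<\delta_0<2$. By increasing $a_1$, assume that (2) holds with equality. Fix $\tau>0$.

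Since $K\ge3L$, each window of group $g$ lies in a block of $L$ frames in $[K]$ and belongs to the partition of that block into $g$-windows. Partition the block into windows for every group. All these window sums are nonnegative, and together they total at most $2L$. Hence $0\le W_g\le2L$.

Let $z$ be the delay operator on sequences, and define

$$H_g=1+z+\dots+z^{d_g-1},\qquad \Pi=\operatorname{lcm}(H_1,\dots,H_G),\qquad Q_g=\Pi/H_g.$$

Then $W_g=H_ga_g$ and $\deg\Pi<L$. The polynomial $\Pi$ has simple roots, and each is a root of some $H_g$. So the $Q_g$ have no common root, and there are real polynomials $B_g$ with $\sum_gB_gQ_g=1$.

**Step 1: a time-invariant rule.** Consider two-sided nonnegative sequences $\xi$ with entries in $\tau\mathbb Z$ and $\|\xi\|\le1$. For each $s\in\mathbb Z$, run a copy of the rule on frames $s+1,\dots,s+K$. Let $W_g^s(k)$ be its window sum, taken as zero if the window is not contained in those frames. Put $\bar W_g=K^{-1}\sum_sW_g^s\ge0$.

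For each $k$, the identity

$$\sum_g(Q_gW_g^s)(k)=\big(\Pi(\delta_0-\xi)\big)(k)$$

holds for the $K-L+1$ copies that contain frames $k-L+1,\dots,k$. At most $2L$ other copies have a nonzero left side. Thus

$$e:=\sum_gQ_g\bar W_g-\Pi(\delta_0-\xi)=O(1/K),$$

with a constant depending only on $\mathcal D$. Set $\hat W_g=\bar W_g-B_ge$. For some $C_1=C_1(\mathcal D)$,

$$\sum_gQ_g\hat W_g=\Pi(\delta_0-\xi),\qquad \hat W_g\ge-C_1/K. \tag{7}$$

The map $\xi\mapsto\hat W_g$ is bounded, causal and time-invariant, and it has finite memory. At $\xi=0$ it is a constant, which we write as $d_gr_g$. Since $\Pi(1)\ne0$, (7) gives $\sum_gr_g=\delta_0$.

The sequence $\xi$ has at most $\tau^{-2}$ nonzero entries. So $Y_g=\hat W_g-d_gr_g$ has finite support and uniformly bounded $\ell^1$ norm. The power series $H_g^{-1}=(1-z)\sum_{j\ge0}z^{jd_g}$ has coefficients in $\{0,\pm1\}$. Hence

$$\tilde a_g=r_g+H_g^{-1}Y_g$$

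is causal, time-invariant and bounded by a constant $C_2$. Its window sums are $\hat W_g$.

By (7), $\Pi$ annihilates $\sum_g\tilde a_g-\delta_0+\xi$. This sequence vanishes in the remote past, and $\Pi(0)\ne0$. Therefore it vanishes identically.

**Step 2: finite memory.** Choose $J\ge d$ with $d^2C_2/J\le1/K$. Given any nonnegative sequence $\xi$, round it down to $\hat\xi$ with entries in $\tau\mathbb Z$. If $\sum_{j=k-J+1}^k\hat\xi_j^2\le1$, set

$$a_g(k)=\frac{C_1+1}K+\frac1J\sum_{s=k-J}^{k-1}\tilde a_g\big(k;\ \hat\xi\,\mathbf 1_{(s,k]}\big). \tag{8}$$

Otherwise set $a_g(k)=0$.

Under the hypothesis of property 3, formula (8) applies throughout the window ending at $k$. The indices $s\in[k-J,k-d_g]$ occur in every frame of that window. By causality and (7), they contribute at least $-C_1/K$ in total. The remaining terms of the averages contribute at least $-d^2C_2/J$. So $W_g(k)\ge0$.

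Put $C=G(C_1+1)$, and choose $\delta_0$ and $\tau$ with $\delta_0+\tau+C/K\le\delta$. Whenever (8) applies,

$$\sum_ga_g(k)=\delta_0+C/K-\hat\xi_k\le\delta-\xi_k.$$

Finally, redefine $a_1(k)$ so that property 1 always holds. Where (8) applies, this only increases $a_1(k)$, so property 3 is preserved. Property 2 follows from the bound $C_2$.

Padding scenarios with zeros makes this rule $\delta$-feasible at every horizon. Together with (4), this gives the last claim. ∎

## Appendix B: Proof of Theorem 1

Here and in Appendix C, each frame has its own independent *stack* of i.i.d. copies of $V$. The $j$-th transmission started in the frame takes the $j$-th entry. This construction has the same law as the model.

Fix $0<\eta<1$, and take a rule from Lemma 1 with $\delta=\beta+\eta$. Put $\omega'=(1+\eta)\omega$. Since $\eta$ is arbitrary, it suffices to treat

$$T\ge\mu(M+\delta\omega'+2\eta\omega).$$

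Let $h=(n/\lambda)^{1/8}$ and $\ell=h^2\omega$. Then

$$h\to\infty,\qquad \ell=o(n),\qquad \omega\asymp h^4\lambda,\qquad h^2\lambda\gg\lambda+\log n.$$

**The policy.** Each group has a cyclic order with an independent, uniformly random starting point. A *turn* moves to the next source and sends its packet, unless that packet has already been sent.

Put $m_g=\lfloor n_g/d_g-\ell\rfloor$ and $m=\sum_gm_g$. Let $R_k$ be the sum of the first $m$ entries of stack $k$, and put

$$X_k=\frac{R_k-\mu m}{\mu\omega'}.$$

In frame $k$, the BS acts as follows.

1. If the channel is busy at the start of the frame, it starts nothing in this frame.
2. Otherwise it gives $m_g$ turns to each group $g$, thereby observes $X_k$, and sets $\xi_k=X_k^+$.
3. It gives further turns until group $g$ has had at least $N_g(k)=\lceil n_g/d_g+\omega'a_g(k)\rceil$ turns in this frame.

Turns not begun by the end of the frame are cancelled. If step 2 is not completed within the frame, or if $k\le0$, set $\xi_k=0$. In all cases $0\le\xi_k\le X_k^+$ for $k\ge1$.

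**Almost all frames finish.** Call stack $k$ *good* if $X_k\le h$ and, for every $j\le3G\ell$, entries $m+1,\dots,m+j$ sum to at most $\mu j+\eta\mu\omega$.

Bernstein's inequality [15, Thm. 2.8.1] states that, for some $c>0$ depending on the law of $V$,

$$\Pr\Big(\sum_{i\le j}(V_i-\mu)\ge t\Big)\le e^{-c\min(t^2/j,\,t)}.$$

So a stack is bad with probability at most $ne^{-\Omega(h^2\lambda)}=o(\varepsilon)$.

Call a frame *regular* if its stack is good and the channel is free at its start. In such a frame, property 2 gives $m_g\le N_g(k)\le m_g+3\ell$ for large $n$. Property 1 gives

$$N:=\sum_gN_g(k)\le M+\omega'(\delta-X_k^+)+G.$$

All planned turns therefore take time at most

$$R_k+\mu(N-m)+\eta\mu\omega\le\mu(M+\delta\omega'+G+\eta\omega)<T.$$

So a regular frame completes its plan.

At most $n$ transmissions start in any frame. If the channel is busy at the start of frame $k$, there are two possibilities. Either stack $k-1$ is bad, or for some $r\ge2$ one of the first $n$ entries of stack $k-r$ exceeds $(r-1)T$. The second event has probability $e^{-\Omega(n)}$ by the exponential moment. Thus every frame is regular with probability $1-o(\varepsilon)$, uniformly in $k$.

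**Outage.** Suppose the $d_g$ frames ending at $k$ are regular, with $k\ge J+L$. Group $g$ completes at least $n_g+\omega'W_g(k)$ consecutive turns in them. So at most $\omega'W_g(k)^-$ of its sources are in outage.

Let $Z=(X_{k-J-L+1},\dots,X_k)$. Properties 2 and 3 give

$$W_g(k)^-\le d(C_0+1)\,\|Z\|\,\mathbf 1\{\|Z\|>1\}.$$

The $X_j$ are i.i.d. Expanding $\Lambda$ at zero gives, uniformly for $|t|\le3\lambda$,

$$\log\mathbb Ee^{tX_j}=(1+o(1))\frac{t^2}{4\lambda(1+\eta)^2}.$$

Choose a finite set $\mathcal N$ of unit vectors such that $\|u\|\le(1+\eta/2)\max_{v\in\mathcal N}\langle v,u\rangle$ for all $u\in\mathbb R^{J+L}$. For some $c'>0$ and all large $n$,

$$\mathbb Ee^{2\lambda\|Z\|}\le\sum_{v\in\mathcal N}\mathbb Ee^{2\lambda(1+\eta/2)\langle v,Z\rangle}\le|\mathcal N|\,e^{(1-c')\lambda}.$$

Since $t\,\mathbf 1\{t>1\}\le e^{2\lambda(t-1)}$ when $\lambda\ge1/2$,

$$\mathbb E\,W_g(k)^-=O\big(e^{-(1+c')\lambda}\big). \tag{9}$$

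The random starting point gives all sources of a group the same outage probability. Using (9) and $\varepsilon=e^{-\lambda}/\sqrt n$, that probability is at most

$$o(\varepsilon)+O\Big(\frac\omega n\,e^{-(1+c')\lambda}\Big)=o(\varepsilon)+O\big(\sqrt\lambda\,e^{-c'\lambda}\big)\,\varepsilon=o(\varepsilon).\qquad∎$$

## Appendix C: Proof of Theorem 2

Fix $\delta$. Suppose that, along a sequence satisfying (1), some policies achieve $P_{out}\le\varepsilon$ with $T\le\mu(M+\delta\omega)$. We show that $\delta\ge\beta$.

For each $n$, wait until every source has outage probability at most $2\varepsilon$ in all later frames. Renumber those frames $1,2,\dots$. Fix $K\ge3L$ and $0<\eta<1$. Let $N_g(k)$ count the transmissions of group $g$ started in frame $k$.

**One scenario.** Fix a scenario $\xi$, and put $m=\lfloor M\rfloor$ and

$$\theta_k=(1-\eta)\,\xi_k\sqrt{2\lambda/M}\,/\sigma\to0.$$

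Define $\Pr_\xi$ by giving each of the first $m$ entries of stack $k$ the density $e^{\theta_kv-\Lambda(\theta_k)}$ relative to its original law, for $k\in[K]$. Everything else is unchanged.

Under $\Pr_\xi$, the log-likelihood ratio has mean

$$m\sum_k\big(\theta_k\Lambda'(\theta_k)-\Lambda(\theta_k)\big)\le(1-\eta)^2\lambda(1+o(1))$$

and variance $O(\lambda)$. By Chebyshev's inequality, it exceeds $(1-\eta)\lambda$ with probability $o(1)$. Hence every event $E$ satisfies

$$\Pr\nolimits_\xi(E)\le e^{(1-\eta)\lambda}\Pr(E)+o(1).$$

By Markov's inequality, the original probability that more than $\sqrt n$ sources are in outage in a given frame is at most $2\varepsilon\sqrt n=2e^{-\lambda}$. Its $\Pr_\xi$-probability therefore tends to zero. A source that is not in outage had a transmission started within its window. So, with $\Pr_\xi$-probability tending to one,

$$\sum_{j=k-d_g+1}^kN_g(j)\ge n_g-\sqrt n\qquad(d_g\le k\le K,\ g\in[G]). \tag{10}$$

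Next put $j_k=\lceil M+(\delta-(1-\eta)\xi_k+\eta)\omega\rceil$. Under $\Pr_\xi$, the sum of the first $j_k$ entries of stack $k$ has mean

$$\mu j_k+(1-\eta)\xi_k\mu\omega+o(\omega)\ge T+\eta\mu\omega-o(\omega).$$

Its variance is $O(n)=o(\omega^2)$. So the sum exceeds $T$ with probability tending to one, and then at most $j_k$ transmissions start in frame $k$. Thus, with $\Pr_\xi$-probability tending to one,

$$\sum_gN_g(k)\le M+(\delta-\xi_k+3\eta)\omega\qquad(k\in[K]). \tag{11}$$

**All scenarios together.** Fix $\tau>0$, and consider the finitely many scenarios with entries in $\tau\mathbb Z$. Attach an independent, appropriately tilted stack to each prefix $(\xi_1,\dots,\xi_k)$. Run the policy along every scenario, using the same earlier history and the same internal randomness.

Each run has law $\Pr_\xi$. By causality, two runs have the same counts $N_g(k)$ for as long as their scenarios agree.

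By a union bound, for large $n$ there is one realization in which (10) and (11) hold for all these scenarios. In that realization, define

$$a_g(k)=\frac{N_g(k)-n_g/d_g}{\omega}+\eta.$$

This is a rule. It satisfies (3) by (10), since $\sqrt n=o(\omega)$. By (11), it satisfies (2) with $\delta+(G+3)\eta$ in place of $\delta$. Hence

$$\beta_{K,\tau}\le\delta+(G+3)\eta.$$

Let $\eta,\tau\downarrow0$, use (4), and take the supremum over $K$. ∎

## Appendix D: Proof of Lemma 2

Write $L=\operatorname{lcm}(p,q)$, and let $s^*$ be the supremum in the statement. Fix $K$ and $\tau$. The prefixes of scenarios with entries in $\tau\mathbb Z$ form a finite rooted tree. The edge into $(\xi_1,\dots,\xi_k)$ carries the label $\xi_k$.

We may take equality in (2). A rule is then determined by a function $u$ on the vertices, whose increment along an edge is $a_1(k)$. Let $v'$ be a descendant of $v$. The constraints (3) become

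$$u(v')\ge u(v)\qquad\text{if }v'\text{ is }p\text{ levels above }v,$$

$$u(v)\ge u(v')+\sum_{e\text{ between }v\text{ and }v'}(\xi_e-\delta)\qquad\text{if }v'\text{ is }q\text{ levels above }v.$$

Draw an upward arc of gain zero for each constraint of the first kind. Draw a downward arc of gain $\sum_e(\xi_e-\delta)$ for each constraint of the second kind. A finite system of inequalities $u(\text{head})\ge u(\text{tail})+\text{gain}$ is solvable exactly when no closed walk has positive gain [16].

Start a closed walk at one of its lowest vertices. Its arcs spell a word $w$. Draw the tree of $w$, and give each new edge the label of the scenario edge being climbed. When this edge is later descended, the walk descends that same scenario edge.

Every path from the root of the new tree carries consecutive entries of one scenario, so the labeling is admissible. The gain of the walk is therefore at most $\operatorname{val}(w)-r(w)L\delta$. This is nonpositive for $\delta\ge s^*$, so $\beta_{K,\tau}\le s^*$.

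Conversely, take a word $w$ of height at most $K$ and an optimal labeling. Round the labels down to $\tau\mathbb Z$. Map each vertex to the sequence of labels on its path from the root. The walker's tour becomes a closed walk of gain at least $\operatorname{val}(w)-r(w)L(\tau+\delta)$. Hence

$$\beta_{K,\tau}\ge\frac{\operatorname{val}(w)}{r(w)L}-\tau.$$

Let $\tau\downarrow0$, use (4), and take the suprema over $K$ and $w$. ∎

## Appendix E: Proof of Lemma 3

We use induction on $p+q$. Reversing a word and exchanging its letters mirrors the tree and exchanges $(p,x)$ with $(q,y)$. So we may assume $p\le q$.

**Step 1: a dual formula.** Give each mark $i$, of value $x_i\in\{x,y\}$, a weight $m_i>0$. Let $m(e)$ be the total weight of the marks in the subtree above edge $e$. It is positive, because every leaf is marked. We claim that

$$2\operatorname{val}(w)=\inf_{(m_i)}\Big[\sum_i\Big(m_i+\frac{x_i^2}{m_i}\Big)+\sum_e\frac1{m(e)}\Big]. \tag{12}$$

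Consider the subtree at a vertex $v$, with total weight $m$. Over this subtree, the infimum of $\sum_i x_i^2/m_i+\sum_e1/m(e)$ is $\operatorname{val}(v)^2/m$. This follows by induction on the tree, using

$$\inf_{\sum_j m_j=m}\ \sum_j\frac{c_j^2}{m_j}=\frac{(\sum_jc_j)^2}{m}\qquad(c_j\ge0).$$

Minimizing $m+\operatorname{val}(w)^2/m$ over $m$ gives (12).

**Step 2: an exchange.** Suppose a letter $\mathsf D_0$ of type $\mathsf D$ is not immediately preceded by a $\mathsf U$. Let it start at height $h\ge q$. Let $\mathsf U_0$ be the last earlier letter that starts below $h$. This letter is a $\mathsf U$, and it ends at a height $h+s$ with $0\le s<p$.

Write

$$w=Y\,\mathsf U_0\,X\,\mathsf D_0\,Z,\qquad w'=Y\,X\,\mathsf U_0\,\mathsf D_0\,Z.$$

The string $X$ is nonempty. In $w$ it moves from height $h+s$ to height $h$ without going below $h$. Since $h\ge p$, the string $w'$ is a word of the same order. We show that $\operatorname{val}(w)\le\operatorname{val}(w')$.

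After $Y$, the walker is at height $h+s-p$. Let $o$ be its ancestor at height $h-p$, and let $F$ be the $s$ edges between them. Let $E$ be the $p$ edges created by $\mathsf U_0$. The two trees differ as follows.

- In $w$, the path $E$ sits on top of $F$. The string $X$ descends the top $s$ edges of $E$, attaching its subtrees and marks along the way.
- In $w'$, the string $X$ does the same along $F$. The path $E$ is a separate branch at $o$, with only the marks of $\mathsf U_0$ and $\mathsf D_0$ at its top.

After $\mathsf D_0$, the walker is at the same vertex in both trees, either $o$ or an ancestor of $o$. This identifies the edges and marks of the two trees.

Take any weights for $w'$, and use them for $w$ with one possible change. If $s>0$, let $\mathsf D_1$ be the letter of $X$ that descends the top edge of $E$ in $w$. If $\mathsf D_1$ has less weight than $\mathsf D_0$, exchange their weights. Both marks have value $y$, so the first sum in (12) is unchanged.

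Every edge now has at least as much weight above it in $w$ as in $w'$:

- Let $e\in E$. In $w'$, only the marks of $\mathsf U_0$ and $\mathsf D_0$ lie above $e$. In $w$, the same two marks lie above $e$ if $s=0$. If $s>0$, the marks of $\mathsf U_0$ and $\mathsf D_1$ lie above $e$, and $\mathsf D_1$ has at least the original weight of $\mathsf D_0$.
- Let $e\notin E$. The marks above $e$ in $w$ include those above $e$ in $w'$; the two sets are equal unless $e\in F$. In $w$, whenever the mark of $\mathsf D_0$ lies above $e$, so does that of $\mathsf D_1$. So the exchange of weights cannot reduce $m(e)$.

By (12), $\operatorname{val}(w)\le\operatorname{val}(w')$.

The string $X$ contains a $\mathsf D$, and the exchange lowers $X$ by $p$. So the sum of the starting heights of the $\mathsf D$'s strictly decreases. After finitely many exchanges, every $\mathsf D$ is immediately preceded by a $\mathsf U$.

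**Step 3: contraction.** A pair $\mathsf{UD}$ attaches an unbranched path of $p$ edges, with marks totaling $x+y$ at its top. It then descends $q-p$ further edges. The path contributes $y'=\sqrt{p+(x+y)^2}$ to the value of its base.

If $p=q$, the word is now $(\mathsf{UD})^r$, and its value is $ry'$. This proves the lemma in that case.

If $p<q$, replace each pair $\mathsf{UD}$ by one letter that leaves a mark $y'$ and falls by $q-p$. The result is a word for $(p,x;q-p,y')$ with the same value. Its order is also the same, since the order equals $\gcd(p,q)/p$ times the number of falling letters. The induction hypothesis gives the required bound.

Finally, expanding each falling letter of an optimal order-one word for $(p,x;q-p,y')$ back into $\mathsf{UD}$ gives a word that attains equality. ∎
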